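\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\AAA}{\mathcal{A}}
\newcommand{\AlgRound}{\AAA_{\rm Round}}
\newcommand{\AlgHull}{\AAA_{\rm Hull}}
\newcommand{\pt}[1]{\mathbf{#1}}
\newcommand{\halfspace}{\mathtt{HALFSPACE}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tow}{tow}
\DeclareMathOperator{\hs}{hs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\title{Private Center Points and Learning of Halfspaces\\ by Deterministic Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of a theorem of Beimel, Moran, Nissim, and Stemmer [COLT '19]: over any finite domain $X\subset\R^d$, a sample of size $\poly(d,2^{\log^*|X|})$ suffices to learn halfspaces, and to find an approximate center point, with differential privacy. Our bounds are at least as good as the original ones in every parameter.

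Earlier proofs rest on a recursive private algorithm for a one-dimensional problem. We replace it by an elementary deterministic lemma: a function with $N$ values can be rounded in $3^{\log^*N}$ ways so that, around every database, one of the roundings is both constant and accurate. The resulting algorithms consist of one call to the exponential mechanism per coordinate. Only textbook results are used without proof, and none of them involves $\log^*$.
\end{abstract}

\section{Introduction}

A classifier that is trained on personal records should reveal little about any one of them. \citet{KLNRS11} formalized this demand by asking for PAC learners that are differentially private with respect to their sample.

\begin{definition}[\citet{DMNS06}]\label{def:dp}
A randomized algorithm $\AAA$ is \emph{$(\eps,\delta)$-differentially private} if
$\Pr[\AAA(S)\in E]\le e^{\eps}\Pr[\AAA(S')\in E]+\delta$
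whenever $E$ is a set of outputs and the database $S'$ is obtained from $S$ by replacing one entry.
\end{definition}

For halfspaces, privacy forces the sample size to grow with the domain $X$. Already on the line, $\Omega(\log^*|X|)$ examples are needed \citep{BNSV15,ALMM19}. \citet*{BMNS19} proved that the growth is very slow in every dimension. Suppressing the accuracy and privacy parameters, they find an approximate center point from $\tilde O(d^{2.5})\cdot 2^{O(\log^*|X|)}$ points, and they learn halfspaces from $\tilde O(d^{4.5})\cdot 2^{O(\log^*|X|)}$ examples.

This theorem now has several proofs. The original one fixes the coordinates of the output one at a time, using the private optimizer for quasi-concave functions of \citet{BNS16}, called RecConcave. \citet{KMST20} simplified the learner and lowered the exponent of $d$ to $2.5$ over grids, again using RecConcave. \citet{NTY25} and \citet{KT26} made the dependence on $\log^*|X|$ nearly linear by reducing to the interior point algorithm of \citet{CLNSS23}. \citet{AAS26} recovered the center point theorem from a general method for evaluating functions privately, which they base on their own version of RecConcave.

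In each of these proofs the $\log^*$ comes from a one-dimensional private algorithm that has a substantial analysis of its own. That algorithm is recursive. At each level it makes noisy selections, including a stability-based selection from a large set, and its errors and privacy losses must be followed through all the levels. We show that the recursion needs no randomness, and that without randomness it is a half-page induction.

\subsection{Our Results}

We start from a non-private solution $f$, such as a center point of the database or a halfspace with the fewest mistakes. We then privately output a convex combination of the values that $f$ takes on databases close to the input. The only property of $f$ needed for this is a bound $N$ on the number of its values.

\paragraph{Rounding in place of a private recursion.}
Suppose first that $f$ takes values in $\{0,\dots,N-1\}$. We write down $3^{\log^*N}$ deterministic \emph{rules} for rounding $f$. For every database $S$, some rule is constant on a ball around $S$, and its value lies between two values that $f$ takes near $S$ (Lemma~\ref{lem:rules}). There are so few rules that the exponential mechanism can choose among them. The value of the chosen rule is then published without noise, since with high probability all neighbors of $S$ would give the same value.

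\paragraph{Center points and halfspaces.}
Repeating this once per coordinate handles functions into $\R^d$ (Theorem~\ref{thm:hull}). The two upper bounds of \citet{BMNS19} follow from two choices of $f$.

\begin{theorem}[Informal]
For every finite $X\subset\R^d$, a point of Tukey depth at least $m/(2(d+1))$ in a database $S\in X^m$ can be found with $(\eps,\delta)$-differential privacy and high probability, using
$m=\tilde O\bigl(d^{2.5}\,2^{\log^*|X|}\log^{1.5}(1/\delta)/\eps\bigr)$ points.
\end{theorem}

\begin{theorem}[Informal]
For every finite $X\subset\R^d$, halfspaces over $X$ can be properly learned to error $\alpha$ with $(\eps,\delta)$-differential privacy and high probability, using
$\tilde O\bigl(d^{2.5}\,2^{\log^*|X|}\log^{1.5}(1/\delta)/(\alpha\eps)\bigr)$ examples.
\end{theorem}

The precise statements are Theorems~\ref{thm:center} and~\ref{thm:learn}. They imply Theorem~3.6 and Corollary~4.3 in the arXiv version of \citet{BMNS19}. The proofs use no quasi-concave optimizer and no interior point algorithm. They also do without the quasi-concavity lemmas, the geometric extension of the domain, and the sample-and-aggregate reduction of the original argument.

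Our contribution is the proof. The learning bound essentially matches that of \citet{KMST20}, and \citet{KT26} have a better dependence on $|X|$. We make no claim about running time, and we do not revisit the lower bounds of \citet{BMNS19}.

\subsection{Other Related Work}

Several of our ingredients are borrowed. Recursing on the scale of an interval is the idea of \citet{BNS16}. Its form in terms of common binary prefixes is due to \citet{BNSV15} and was developed by \citet{BDRS18} and \citet{KLMNS20}. We also take from this line of work the use of the ends and the middle of a dyadic interval as candidates. A similar deterministic passage from $N$ to $\log N$ values underlies the coloring algorithm of \citet{CV86}. What appears to be new is Lemma~\ref{lem:rules}, in which the dyadic interval never has to be selected and the remaining choices of all levels are postponed to a single step.

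Publishing a value that is locally constant is in the spirit of \citet{DL09}. Scoring a candidate by the distance to a database on which it is correct is known as inverse sensitivity \citep[see][]{AD20}. \citet{DS26} characterize private learning by a related notion of stability, and illustrate it on lines over a finite field with three predictors, one of which is always stable.

Proceeding coordinate by coordinate is due to \citet{BMNS19}, and the use of Carath\'eodory's theorem in Section~\ref{sec:learn} is due to \citet{KMST20}. The goal of landing in the convex hull of nearby values of an arbitrary function comes from \citet{LRSS25} for $d=1$ and from \citet{AAS26} for general $d$. Both papers treat a more demanding model, in which the function may be evaluated only on subsets of the input. The latter also uses a crude doubly exponential count of candidate points, as we do in Theorem~\ref{thm:center}.

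\section{Preliminaries}

This section lists everything that we use without proof.

\paragraph{Notations.}
A database is a tuple $S\in U^m$, where $U$ is a finite set. Distances between databases are Hamming distances, and $B_r(S)$ is the set of databases at distance at most $r$ from $S$. For $f:U^m\to\R^d$ let
\[
K^f_r(S)=\conv\{f(T): T\in B_r(S)\}.
\]
When $d=1$ this is an interval. By the triangle inequality,
\begin{equation}\label{eq:triangle}
T\in B_s(S)\quad\Longrightarrow\quad B_r(T)\subseteq B_{r+s}(S)\quad\text{and}\quad K^f_r(T)\subseteq K^f_{r+s}(S).
\end{equation}
Let $\tow(0)=1$ and $\tow(\ell+1)=2^{\tow(\ell)}$, and let $\log^*N$ be the least $\ell$ with $\tow(\ell)\ge N$. Throughout, $\alpha,\beta,\eps\in(0,1]$ and $\delta\in(0,1/2]$.

\subsection{Preliminaries from Differential Privacy}

Applying a fixed map to the output of an algorithm preserves its privacy. We need two more facts.

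\begin{fact}[Exponential mechanism, \citet{MT07}]\label{fact:em}
Let $\Phi$ be a finite set and let $q:U^m\times\Phi\to\R$ change by at most $1$ when one entry of the database is replaced. Then drawing $\phi\in\Phi$ with probability proportional to $e^{-\eps q(S,\phi)/2}$ is $(\eps,0)$-differentially private.
\end{fact}

\begin{fact}[Advanced composition, \citet{DRV10}]\label{fact:comp}
Let $\eps_0,\delta_0,\delta'\in(0,1]$. Run $k$ algorithms on a database, each $(\eps_0,\delta_0)$-differentially private and each chosen as a function of the earlier outputs. The sequence of outputs is
$\bigl(\eps_0\sqrt{2k\ln(1/\delta')}+2k\eps_0^2,\ k\delta_0+\delta'\bigr)$-differentially private.
\end{fact}

\subsection{Preliminaries from Learning Theory}

Let $C$ be a class of functions from $X$ to $\{0,1\}$. A learner receives $m$ examples $(\pt{x},c(\pt{x}))$, where $c\in C$ and the points are drawn independently from a distribution $\mathcal D$ on $X$. The \emph{error} of a hypothesis is the probability under $\mathcal D$ that it disagrees with $c$. An \emph{$(\alpha,\beta)$-PAC learner} outputs, for all $c$ and $\mathcal D$, a hypothesis of error at most $\alpha$ with probability at least $1-\beta$. It is \emph{proper} if its output always lies in $C$. A private learner must satisfy Definition~\ref{def:dp} on all databases in $(X\times\{0,1\})^m$, whatever their labels.

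\begin{fact}[\citet{BEHW89}]\label{fact:vc}
There is an absolute constant $A$ with the following property. If $C$ has VC dimension at most $k$ and $m\ge\frac{A}{\alpha}\bigl(k\log\frac2\alpha+\log\frac2\beta\bigr)$, then with probability at least $1-\beta$, every member of $C$ that makes at most $\alpha m/2$ mistakes on the sample has error at most $\alpha$.
\end{fact}

\subsection{Preliminaries from Geometry}

A vector $\pt{v}=(\pt{a},w)\in\R^{d+1}$ represents the function $\hs_{\pt{v}}:X\to\{0,1\}$ that equals $1$ exactly when $\langle\pt{a},\pt{x}\rangle\ge w$. These functions form the class $\halfspace(X)$, whose VC dimension is at most $d+1$.

The \emph{Tukey depth} of $\pt{x}\in\R^d$ in a database $S\in(\R^d)^m$ is the largest $t$ such that every closed halfspace containing $\pt{x}$ contains at least $t$ entries of $S$. A point of positive depth lies in the convex hull of $S$. For the next two facts see \citet[Chapter~1]{Mat02}.

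\begin{fact}[Center point theorem]\label{fact:center}
For every $S\in(\R^d)^m$, some point of $\R^d$ has depth at least $m/(d+1)$ in $S$.
\end{fact}

\begin{fact}[Carath\'eodory's theorem]\label{fact:cara}
Every point in the convex hull of a set $V\subseteq\R^k$ is a convex combination of at most $k+1$ points of $V$.
\end{fact}

\section{Finding a Point in the Convex Hull of Nearby Values}

Given a public function $f$ and a private database $S$, we want to output a point of $K^f_r(S)$ for a small radius $r$. We first construct the rules for a one-dimensional $f$, then choose one of them privately, and finally pass to $d$ dimensions.

\subsection{Defining the Rounding Rules}

Fix an integer $R\ge1$.

\begin{definition}
A \emph{rule} is a function $\phi:U^m\to\{0,1,2,\dots\}$. It is \emph{$r$-good for $f$ at $S$} if it is constant on $B_R(S)$ and $\phi(S)\in K^f_r(S)$.
\end{definition}

Our rules round $f(S)$ to a multiple of $2^h$. The scale $h$ must be large enough for the result to be constant near $S$, and small enough for it to be accurate. It must also itself be constant near $S$. Finding such a scale is the same problem again, for a function with logarithmically many values.

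\begin{lemma}\label{lem:rules}
For every $f:U^m\to\{0,\dots,\tow(\ell)-1\}$ there is a list of $3^\ell$ rules such that, at every database, at least one of them is $(2^\ell-1)R$-good for $f$.
\end{lemma}

\begin{proof}
We use induction on $\ell$. If $\ell=0$ then $f\equiv0$, and we take the rule $\phi\equiv0$. Assume the lemma for $\ell$, put $k=\tow(\ell)$ and $r=(2^\ell-1)R$, and let $f$ take values in $\{0,\dots,2^k-1\}$. Define
\[
g(S)=\min\bigl\{h\in\{0,1,2,\dots\}:\ \lfloor f/2^{h+1}\rfloor\text{ is constant on }B_{r+R}(S)\bigr\}.
\]
The condition holds for $h=k-1$, so $g$ takes values in $\{0,\dots,k-1\}$ and the induction hypothesis gives $3^\ell$ rules for $g$. From each such rule $\psi$ we make three rules for $f$:
\[
\phi_{\psi,j}(S)=2^{h+1}\left\lfloor\frac{f(S)}{2^{h+1}}\right\rfloor+j\cdot2^h,
\qquad\text{where } h=\psi(S)\text{ and } j\in\{0,1,2\}.
\]
Fix $S$, and take a rule $\psi$ that is $r$-good for $g$ at $S$. It has a constant value $h$ on $B_R(S)$, and
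\[
g(S_1)\le h\le g(S_2)\qquad\text{for some } S_1,S_2\in B_r(S).
\]

\emph{The left inequality gives constancy.} It implies that $\lfloor f/2^{h+1}\rfloor$ is constant on $B_{r+R}(S_1)$, and this ball contains $B_R(S)$. So all three rules $\phi_{\psi,j}$ are constant on $B_R(S)$.

\emph{The right inequality gives accuracy.} We claim that the interval $I=K^f_{2r+R}(S)$ contains a multiple of $2^h$. If $h=0$, then $f(S)$ is one. Otherwise $0\le h-1<g(S_2)$, so $\lfloor f/2^h\rfloor$ takes two different values on $B_{r+R}(S_2)\subseteq B_{2r+R}(S)$, and a multiple of $2^h$ lies between the corresponding values of $f$. Since $I$ also contains $f(S)$, it contains the result of rounding $f(S)$ either down or up to a multiple of $2^h$. Both results are among the three numbers $\phi_{\psi,j}(S)$.

Hence some $\phi_{\psi,j}$ is $(2r+R)$-good for $f$ at $S$, and $2r+R=(2^{\ell+1}-1)R$.
\end{proof}

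\subsection{Choosing a Rule}

\begin{lemma}\label{lem:oneD}
Let $f:U^m\to\R$ take at most $\tow(\ell)$ values, and let $R=\bigl\lceil\frac2\eps\ln\frac{3^\ell}{\delta}\bigr\rceil$. There is an $(\eps,\delta)$-differentially private algorithm $\AlgRound$ whose output on $S$ is always a value of $f$, and lies in $K^f_{2^\ell R}(S)$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Let $y_0<\dots<y_n$ be the values of $f$. Rename them $0,\dots,n$, and at the end translate an output $a$ back to $y_{\min\{a,n\}}$. The renaming preserves order, so it suffices to treat the renamed function.

Take the rules of Lemma~\ref{lem:rules}, write ``good'' for ``$(2^\ell-1)R$-good for $f$'', and discard the rules that are good nowhere. Let $q(S,\phi)$ be the distance from $S$ to the nearest database at which $\phi$ is good. Let $P_S$ be the distribution that gives $\phi$ probability proportional to $e^{-\eps q(S,\phi)/2}$. The algorithm is:
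\begin{center}
draw $\phi\sim P_S$ and output $\phi(S)$.
\end{center}

\paragraph{Utility.}
Some rule has $q(S,\phi)=0$, so the drawn rule has $q(S,\phi)\ge R$ with probability at most $3^\ell e^{-\eps R/2}\le\delta$. Outside this event $\phi$ is good at some $T\in B_{R-1}(S)$, and so
\[
\phi(S)=\phi(T)\in K^f_{(2^\ell-1)R}(T)\subseteq K^f_{2^\ell R}(S).
\]

\paragraph{Privacy.}
Let $S'\in B_1(S)$. Outside the same event both $S$ and $S'$ lie in $B_R(T)$, so $\phi(S)=\phi(S')$. Since $q$ is a distance to a fixed set, Fact~\ref{fact:em} applies to it. Thus for every set $E$,
\[
\Pr_{\phi\sim P_S}[\phi(S)\in E]\ \le\ \Pr_{\phi\sim P_S}[\phi(S')\in E]+\delta\ \le\ e^\eps\Pr_{\phi\sim P_{S'}}[\phi(S')\in E]+\delta.\qedhere
\]
\end{proof}

\subsection{The Algorithm}

Algorithm $\AlgHull$ (Figure~\ref{fig:hull}) calls $\AlgRound$ once for each coordinate. It maintains the affine subspace $F_i$ of points that agree with the first $i$ outputs.

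\begin{figure}[htb]
\begin{center}
\fbox{\parbox{.94\columnwidth}{
\begin{center}{\bf Algorithm $\AlgHull$}\end{center}
{\bf Public parameters:} a function $f:U^m\to\R^d$ with at most $N$ values, and $\eps,\delta,\beta$. Put
\[
\ell=\log^*N+1,\qquad \eps_0=\frac{\eps}{2\sqrt{2d\ln(2/\delta)}},\qquad \delta_0=\frac{\beta\delta}{2d},\qquad F_0=\R^d.
\]
{\bf Input:} a database $S\in U^m$.
\begin{enumerate}
\item For $i=1,\dots,d$:
\begin{enumerate}
\item For every $T\in U^m$, take the least integer $\rho\ge0$ such that $K^f_\rho(T)$ meets $F_{i-1}$, and define
\[
f_i(T)=\min\{x_i:\pt{x}\in K^f_\rho(T)\cap F_{i-1}\}.
\]
\item Let $x_i^*$ be the output of $\AlgRound$ on $S$, for the function $f_i$ and the parameters $\ell,\eps_0,\delta_0$.
\item Put $F_i=\{\pt{x}\in F_{i-1}:x_i=x_i^*\}$.
\end{enumerate}
\item Output $(x_1^*,\dots,x_d^*)$.
\end{enumerate}
}}
\end{center}
\caption{Finding a convex combination of the values of $f$ near $S$.\label{fig:hull}}
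\end{figure}

\begin{theorem}\label{thm:hull}
Let $f:U^m\to\R^d$ take at most $N$ values. Algorithm $\AlgHull$ is $(\eps,\delta)$-differentially private, and for every $S$ its output lies in $K^f_\Delta(S)$ with probability at least $1-\beta$, where
\[
\Delta=O\left(\frac{d^{1.5}\,2^{\log^*N}}{\eps}\sqrt{\log\frac1\delta}\,\Bigl(\log^*N+\log\frac{d}{\beta\delta}\Bigr)\right)
\]
does not depend on $m$.
\end{theorem}

\begin{proof}
We first check that the algorithm is well defined. For every $T$, the set $K^f_m(T)$ is the polytope $P=\conv f(U^m)$, which meets $F_0$. If $P$ meets $F_{i-1}$, then $f_i$ is defined everywhere, and $P$ meets $F_i$ because $x_i^*$ is a value of $f_i$. Given $F_{i-1}$, the number $f_i(T)$ is determined by the subset $f(B_\rho(T))$ of the range of $f$. So $f_i$ has at most $2^N\le\tow(\ell)$ values, and Lemma~\ref{lem:oneD} applies.

\paragraph{Utility.}
Let $r=2^\ell\bigl\lceil\frac{2}{\eps_0}\ln\frac{3^\ell}{\delta_0}\bigr\rceil$ and $\Delta=2dr$. With probability at least $1-d\delta_0\ge1-\beta$ we have $x_i^*\in K^{f_i}_r(S)$ for all $i$. We show by induction that in this case $F_i$ meets $K^f_{2ir}(S)$. This is trivial for $i=0$, and for $i=d$ it is the assertion of the theorem.

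Suppose that $F_{i-1}$ meets $K^f_s(S)$, where $s=2(i-1)r$. For every $T\in B_r(S)$, (\ref{eq:triangle}) gives
\[
K^f_s(S)\subseteq K^f_{s+r}(T)\subseteq K^f_{s+2r}(S).
\]
By the first inclusion, the radius $\rho$ chosen for $T$ is at most $s+r$. By the second, $f_i(T)$ is then the $i$th coordinate of a point of the convex set $K^f_{s+2r}(S)\cap F_{i-1}$. The same holds for $x_i^*$, which is a convex combination of these numbers $f_i(T)$. That is, $F_i$ meets $K^f_{s+2r}(S)$.

\paragraph{Privacy.}
The function $f_i$ is determined by $f$ and $x_1^*,\dots,x_{i-1}^*$, so the input is accessed only through the $d$ calls to $\AlgRound$. By Fact~\ref{fact:comp} with $\delta'=\delta/2$, the privacy parameters are $\frac\eps2+\frac{\eps^2}{4\ln(2/\delta)}\le\eps$ and $d\delta_0+\frac\delta2\le\delta$.
\end{proof}

\subsection{Finding a Center Point}

\begin{theorem}\label{thm:center}
Let $X\subset\R^d$ be finite. There is an
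\[
m_0=O\left(\frac{d^{2.5}\,2^{\log^*|X|}}{\eps}\sqrt{\log\frac1\delta}\,\Bigl(\log^*|X|+\log\frac{d}{\beta\delta}\Bigr)\right)
\]
such that for every $m\ge m_0$, some $(\eps,\delta)$-differentially private algorithm maps each $S\in X^m$, with probability at least $1-\beta$, to a point of Tukey depth at least $\frac{m}{2(d+1)}$ in $S$.
\end{theorem}

\begin{proof}
The depth of a point $\pt{x}$ in any database over $X$ depends on $\pt{x}$ only through the family
$\{H\cap X: H\text{ is a closed halfspace containing }\pt{x}\}$.
Fix one point for each family that occurs. This gives at most $N=2^{2^{|X|}}$ points, and $\log^*N\le\log^*|X|+2$. By Fact~\ref{fact:center}, for every $T\in X^m$ we can choose one of these points, $f(T)$, with depth at least $m/(d+1)$ in $T$. Run $\AlgHull$ with this $f$, and let $m_0=2(d+1)\Delta$.

With probability at least $1-\beta$ the output lies in $K^f_\Delta(S)$. In that case, let $H$ be a closed halfspace containing the output. The complement of $H$ is convex, so $H$ contains $f(T)$ for some $T\in B_\Delta(S)$. Hence $H$ contains at least $\frac{m}{d+1}$ entries of $T$, and at least $\frac{m}{d+1}-\Delta\ge\frac{m}{2(d+1)}$ entries of $S$.
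\end{proof}

\section{Learning Halfspaces}\label{sec:learn}

The learner applies $\AlgHull$ to empirical risk minimization.

\begin{theorem}\label{thm:learn}
For every finite $X\subset\R^d$, the class $\halfspace(X)$ has a proper $(\eps,\delta)$-differentially private $(\alpha,\beta)$-PAC learner with sample size
\[
m=O\left(\frac{d^{2.5}\,2^{\log^*|X|}}{\alpha\eps}\sqrt{\log\frac1\delta}\,\Bigl(\log^*|X|+\log\frac{d}{\beta\delta}\Bigr)+\frac{d}{\alpha}\log\frac1\alpha\right).
\]
\end{theorem}

\begin{proof}
Fix one representing vector in $\R^{d+1}$ for each member of $\halfspace(X)$. This gives at most $N=2^{|X|}$ vectors. For every $T\in(X\times\{0,1\})^m$, let $f(T)$ be one of them that makes the fewest mistakes on $T$. Given a sample $S$, the learner runs $\AlgHull$ with this $f$, in dimension $d+1$ and with parameters $\eps,\delta,\beta/2$. It obtains a vector $\pt{v}$ and outputs $\hs_{\pt{v}}$.

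\paragraph{Privacy.}
The function $f$ is defined on all labeled databases, so Theorem~\ref{thm:hull} gives privacy on all of them.

\paragraph{Utility.}
Let $S$ be labeled by $c\in\halfspace(X)$, and let $T\in B_\Delta(S)$. Then $c$ makes at most $\Delta$ mistakes on $T$, and hence so does $f(T)$. Therefore $f(T)$ makes at most $2\Delta$ mistakes on $S$.

With probability at least $1-\beta/2$ we have $\pt{v}\in K^f_\Delta(S)$. By Fact~\ref{fact:cara}, $\pt{v}$ is then a convex combination of at most $d+2$ vectors $f(T)$ with $T\in B_\Delta(S)$. The vectors $(\pt{a},w)$ that label a given example correctly form a convex set, defined by $\langle\pt{a},\pt{x}\rangle\ge w$ or by $\langle\pt{a},\pt{x}\rangle<w$. So every mistake of $\pt{v}$ is a mistake of one of these $d+2$ vectors, and $\pt{v}$ makes at most $2(d+2)\Delta$ mistakes on $S$.

Choose the least $m\ge4(d+2)\Delta/\alpha$ that meets the requirement of Fact~\ref{fact:vc} for VC dimension $d+1$ and failure probability $\beta/2$. This $m$ obeys the stated bound, and $2(d+2)\Delta\le\alpha m/2$. By a union bound, $\hs_{\pt{v}}$ has error at most $\alpha$ with probability at least $1-\beta$.
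\end{proof}

\end{document}
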